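# A Dimension-Free Random Sampling Algorithm for the Eigenvalues of Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that entrywise sampling preserves the eigenvalues of a symmetric matrix at rates too low to preserve the matrix in spectral norm. Suppose the absolute values of the entries sum to at most $S\ge 2\epsilon$. Then, with probability $9/10$, one pass produces a non-symmetric matrix with $O((S/\epsilon)^{4/3}\log^2(S/\epsilon))$ non-zero entries whose eigenvalues all match those of the input to within $\epsilon$. No one-pass algorithm can use space with a smaller exponent. For the largest eigen*vector* of an $n\times n$ matrix, we show that the bound $\sqrt n S/\epsilon$ of Arora, Hazan and Kale is optimal in one pass, up to logarithms, when $\sqrt n\le S/\epsilon\le n^{3/2}$. A second pass reduces the space to $\tilde O(n+(S/\epsilon)^{4/3})$.

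The main tool is a perturbation inequality for arbitrary symmetric matrices. Add independent, centered noise of magnitude at most $b$ to all $n^2$ entries, and let $V$ be the matrix of variances. With high probability, every eigenvalue moves by only $\tilde O(\sqrt{\|V\|}+b)$, where $\|V\|$ is the spectral norm. No assumption on rank, gaps or incoherence is needed.

## 1 Introduction

Many computations on a large matrix need only its eigenvalues. Examples are testing a semidefinite constraint, measuring the expansion of a graph, and deciding how many principal components a data set has. When the matrix is too large to store, one would like to read it once, keep a few entries, and work with those.

Achlioptas and McSherry [AM01] introduced entrywise sampling for such tasks. Arora, Hazan and Kale [AHK06] gave a very simple rule: keep the entries above a threshold, and round the others at random to zero or to the threshold. If $S$ is the sum of the absolute values of the entries, their rule keeps $O(\sqrt nS/\epsilon)$ entries and has error $\epsilon$ in spectral norm. Better sampling distributions were found later [DZ11, AKL13, BKKS21]. All these analyses bound the norm of the error matrix, and the eigenvalues are then controlled by Weyl's inequality. In terms of $S/\epsilon$ alone this route cannot beat $(S/\epsilon)^2$ entries, since that many may be needed to approximate a single row.

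A second line of work estimates eigenvalues directly, from a sketch or a random principal submatrix [AN13, SW23, MWW26]. Its sharpest general bound is about $(\|A\|_F/\epsilon)^4$ numbers. A few large entries can make this as large as $(S/\epsilon)^4$.

We show that the right exponent is $4/3$, and that the rule of [AHK06] achieves it with a suitable threshold. The entries $(i,j)$ and $(j,i)$ must be rounded independently, and the output must not be symmetrized. The error matrix may then have norm much larger than $\epsilon$, and yet no eigenvalue moves by more than $\epsilon$. The reason is a general inequality (Theorem 2). The norm of a noise matrix is governed by the largest row or column sum of its variance matrix $V$, but its effect on the eigenvalues is bounded in terms of the spectral norm of $V$.

The idea that non-symmetric noise disturbs eigenvalues less is not ours. Chen, Cheng and Fan [CCF21] and Bordenave, Coste and Nadakuditi [BCN23] established it for the outlying eigenvalues of incoherent low-rank matrices, and $\sqrt{\|V\|}$ appears as a detection threshold in [BCN23]. For pure noise with comparable variances, Alt, Erdős and Krüger [AEK21] showed that the spectral radius converges to the square root of that of $V$. To our knowledge, no earlier result of this kind covers all eigenvalues of an arbitrary symmetric matrix with an arbitrary variance profile. Worst-case sparsification needs this generality.

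## 2 Preliminaries

The input $A$ is a real symmetric $n\times n$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. This also covers the singular values of a rectangular matrix $B$, through its *dilation* $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|A\|_1=\sum_{ij}|A_{ij}|$. An *$\epsilon$-approximate largest eigenvector* is a unit vector $u$ with $u^\top Au\ge\lambda_1-\epsilon$.

Let $B$ be any $n\times n$ matrix, with complex eigenvalues $\mu_1,\dots,\mu_n$. Define
$$\operatorname{dist}(A,B)=\min_{\pi}\max_k|\lambda_k-\mu_{\pi(k)}|,$$
where $\pi$ ranges over permutations. If $\operatorname{dist}(A,B)\le\epsilon$, then the sorted real parts of the $\mu_k$ estimate $\lambda_1,\dots,\lambda_n$ to within $\epsilon$. For symmetric $B$, Weyl's inequality gives $\operatorname{dist}(A,B)\le\|A-B\|$.

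In a *pass*, each entry is presented once, in an arbitrary order, as a number of $O(\log n)$ bits. The algorithm knows $\epsilon$ and a bound $S\ge\|A\|_1$. We put $s=S/\epsilon$ and assume $s\ge2$. *Space* means the memory used during the passes, and does not include the work of processing the stored data afterwards. The notation $\tilde O$ hides powers of $\log(ns)$.

Let $\kappa_q(X)$ be the $q$-th cumulant of a real random variable $X$. We say that $X$ has *scale $b$* if $\mathbb EX=0$ and
$$|\kappa_q(X)|\le q!\,\operatorname{Var}(X)\,b^{q-2}\qquad\text{for all }q\ge3.$$
A centered Gaussian has scale $0$. A centered Poisson variable multiplied by $\pm\tau$ has scale $\tau$.

A centered variable with $|X|\le\tau$ has scale $2\tau$. To see this, let $v\le\tau^2$ be its variance. For complex $|t|\le1/(2\tau)$ we have $|\mathbb Ee^{tX}-1|\le(\sqrt e-\frac32)v/\tau^2\le v/(6\tau^2)$. Hence $|\log\mathbb Ee^{tX}|\le v/(5\tau^2)$, and Cauchy's estimate gives the claim.

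## 3 Algorithm and Comparison of Results

Figure 1 shows the procedure. It is the rounding rule of [AHK06] with threshold $S/m$ in place of $\epsilon/\sqrt n$. Tiny entries are discarded, as in [DZ11]. This step only serves to replace $\log n$ by $\log m$.

> **Procedure** SAMPLE$(A,S,m)$
>
> Set $\tau=S/m$. Independently for each **ordered** pair $(i,j)$:
>
> - if $|A_{ij}|\ge\tau$, set $\tilde A_{ij}=A_{ij}$;
> - if $|A_{ij}|<\tau/m$, set $\tilde A_{ij}=0$;
> - otherwise set $\tilde A_{ij}=\operatorname{sgn}(A_{ij})\,\tau$ with probability $|A_{ij}|/\tau$, and $\tilde A_{ij}=0$ with the remaining probability.
>
> **return** $\tilde A$

Figure 1: Procedure SAMPLE

**Theorem 1** *Let $A$ be symmetric with $\|A\|_1\le S$, let $0<\delta<1$, and let $m=\lceil Cs^{4/3}\log^2(s/\delta)\rceil$ for a sufficiently large absolute constant $C$. Then* SAMPLE *makes one pass, and its output satisfies:*

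1. *With probability at least $1-e^{-m/3}$, $\tilde A$ has at most $2m$ non-zero entries.*
2. *With probability at least $1-\delta$, $\operatorname{dist}(A,\tilde A)\le\epsilon$.*

A star shows why ordered pairs matter. Join a hub to $m^2/2$ leaves with weight $S/m^2$, so that $\lambda_1=\Theta(S/m)$. Symmetric rounding keeps about $m/2$ leaves and creates a false eigenvalue of order $S/\sqrt m$. With SAMPLE, a leaf affects the eigenvalues only if it survives in both directions, and the expected number of such leaves is $1/2$.

Theorem 1 follows from our main result.

**Theorem 2** *Let $A$ be any real symmetric $n\times n$ matrix. Let $E$ have $n^2$ independent entries of scale $b$, and put $V_{ij}=\operatorname{Var}(E_{ij})$. Let $0<\delta<1$ and $L=\ln(4n/\delta)$. With probability at least $1-\delta$,*
$$\operatorname{dist}(A,A+E)\;\le\;O\Big(\big(\sqrt{\|V\|\,L}+bL\big)\ln 4n\Big).$$

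Theorem 2 is not specific to sparsification. Consider a random multigraph with independent Poisson edge counts and mean matrix $P$. Orient each edge by a fair coin, and let $B$ be the directed adjacency matrix. The entries of $2B-P$ are independent, with $V=2P$ and scale $2$. So the eigenvalues of $2B$ give those of $P$ to within $\tilde O(\sqrt{\|P\|}+1)$, whatever the maximum degree.

If the row sums are known, the threshold can be adapted to them.

**Corollary 1** *Let $A$ be symmetric, and let $r_i=\sum_j|A_{ij}|$ be given. Independent rounding of the entries yields a matrix $\tilde A$ with $\operatorname{dist}(A,\tilde A)\le\epsilon$ with probability $9/10$, whose expected number of non-zero entries is*
$$\tilde O\Big(\epsilon^{-2}\sum_{ij}|A_{ij}|\sqrt{r_ir_j}+s\Big).$$

These three results are proved in Section 4. The next one, proved in Section 5, applies to all algorithms, whether or not they sample.

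**Theorem 3** *Let $n$ and $s$ exceed an absolute constant. Consider a randomized one-pass algorithm that succeeds with probability $9/10$ on every symmetric $n\times n$ matrix with $\|A\|_1\le S$.*

1. *If it estimates $\lambda_1$ to within $\epsilon$, it uses $\Omega(\min\{s^{4/3},n^2\})$ bits.*
2. *If it outputs an $\epsilon$-approximate largest eigenvector, it uses $\Omega(\min\{s^2,\sqrt n\,s,n^2\})$ bits.*

Both bounds are tight up to logarithms. The term $n^2$ is attained by storing $A$, the term $s^{4/3}$ by Theorem 1, and the term $\sqrt n\,s$ by [AHK06]. For the term $s^2$, keep the entries of magnitude at least $\epsilon^2/(4S)$; the others have Frobenius norm at most $\epsilon/2$.

The appendices prove two extensions.

**Theorem 4** *For symmetric $A$, each of the following can be done with probability $9/10$.*

1. *An $\epsilon$-approximate largest eigenvector can be found in two passes, storing $\tilde O(n+s^{4/3})$ real numbers. The second pass is a single matrix-vector product.*
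2. *Suppose $A$ is the sum of $\operatorname{poly}(n)$ signed integer updates to its entries, each of magnitude $\operatorname{poly}(n)$. Let $1\le m\le n^2$, and let $S_m$ be the $\ell_1$ norm of $A$ without its $m$ entries of largest magnitude. One pass over the updates, using $m\cdot\operatorname{polylog}(n)$ bits, estimates every eigenvalue to within $O(S_m\,m^{-3/4}\log^2n)$.*

We now compare with earlier work. To our knowledge, the strongest explicit spectral-norm bound is that of Braverman *et al* [BKKS21], whose analysis gives $\tilde O(\epsilon^{-2}\sum_ir_i^2+s)$ entries. Since $\sum_{ij}|A_{ij}|\sqrt{r_ir_j}\le\sum_ir_i^2$, Corollary 1 is never worse, up to logarithms.

The table evaluates the bounds for constant $\epsilon$, without logarithms, on two matrices. One is the example $I+\frac1nJ$ of [AHK06], where $J$ is the all-ones matrix. The other is a matrix $W$ with $\Theta(n)$ non-zero entries: a star with weights $1/\sqrt n$, plus $\sqrt n$ ones on the diagonal.

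| Method | Numbers stored | $I+\frac1nJ$ | $W$ |
|---|---|---|---|
| [AM01] | $n\lVert A\rVert_F^2/\epsilon^2+n$ | $n^2$ | $n^{3/2}$ |
| [AHK06] | $\sqrt n\,s$ | $n^{3/2}$ | $n$ |
| [BKKS21] | $\epsilon^{-2}\sum r_i^2+s$ | $n$ | $n$ |
| [SW23] | $\lVert A\rVert_F^4/\epsilon^4$ | $n^2$ | $n$ |
| Theorem 1 | $s^{4/3}$ | $n^{4/3}$ | $n^{2/3}$ |
| Corollary 1 | $\epsilon^{-2}\sum\lvert A_{ij}\rvert\sqrt{r_ir_j}+s$ | $n$ | $n^{1/2}$ |

The first three methods give the stronger guarantee $\|A-\tilde A\|\le\epsilon$. Both [BKKS21] and Corollary 1 need the row sums in advance.

## 4 Analysis

The proof of Theorem 2 has three steps. We first bound high powers of $RE$ for a fixed matrix $R$. Taking $R$ to be a resolvent of $A$, we deduce that the eigenvalues of $A+tE$ stay near the real axis for all *complex* $|t|\le2$. Finally, we show that eigenvalues confined in this way cannot move far along the axis either.

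Put $\sigma=\sqrt{\|V\|}$. We may assume $\sigma>0$. We use a theorem of Mingo and Speicher [MS12], in the case where the tree of two-edge-connected components is a path or a single node.

**Lemma 1 ([MS12])** *Let $G$ be a connected multigraph, possibly with loops. Suppose it has two vertices, possibly equal, that are separated by every bridge. Give each edge $e$ an orientation $(e^-,e^+)$ and a complex $n\times n$ matrix $T_e$. Then*
$$\Big|\sum_{\iota:\,\text{vertices}\to[n]}\ \prod_eT_e\big(\iota(e^-),\iota(e^+)\big)\Big|\le n\prod_e\|T_e\|.$$

**Lemma 2** *Let $\ell\ge1$ be an integer and $K=2e(\sigma\sqrt\ell+2b\ell)$. For every fixed complex $n\times n$ matrix $R$,*
$$\mathbb E\|(RE)^\ell\|_F^2\le n\,(K\|R\|)^{2\ell}.$$

PROOF: We have $\|(RE)^\ell\|_F^2=\operatorname{tr}\prod_{t=1}^{2\ell}E_tQ_t$. Here $E_t=E$ for $t\le\ell$ and $E_t=E^\top$ for $t>\ell$, and
$$(Q_1,\dots,Q_{2\ell})=(\underbrace{R,\dots,R}_{\ell-1},\,I,\,\underbrace{R^*,\dots,R^*}_{\ell-1},\,R^*R).$$
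Note that $\prod_t\|Q_t\|=\|R\|^{2\ell}$.

Expand the trace, and write the expectation of each product of entries as a sum over partitions $\pi$ of $[2\ell]$ of products of joint cumulants. The entries are independent and centered. So a block $B$ contributes only if $|B|\ge2$ and all its factors are one and the same entry $E_{i_Bj_B}$. Its contribution is then $C^{(|B|)}_{i_Bj_B}$, where $C^{(q)}_{ij}=\kappa_q(E_{ij})$. Different blocks may use the same entry, so the indices $i_B,j_B$ range freely over $[n]$.

The term of $\pi$ is therefore a sum of the form in Lemma 1. The graph has two vertices $i_B,j_B$ for each block, joined by an edge carrying $C^{(|B|)}$. It also has one edge carrying each $Q_t$. The trace defines a closed walk that uses each $Q$-edge once. For each $t\in B$, the walk crosses the edge of $B$, going from $i_B$ to $j_B$ if $t\le\ell$, and from $j_B$ to $i_B$ if $t>\ell$. In particular, the graph is connected.

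A closed walk crosses a bridge an even number of times, in alternating directions. So no $Q$-edge is a bridge. On a block edge, all forward crossings come before all backward ones. If such an edge is a bridge, it is thus crossed exactly once in each half of the walk. Hence every bridge separates the start of the walk from its midpoint, and Lemma 1 applies. (This is the step that fails for symmetric noise.)

The entries of $C^{(q)}$ are dominated in absolute value by those of $q!\,b^{q-2}V$, so $\|C^{(q)}\|\le c_q:=q!\,\sigma^2b^{q-2}$ for $q\ge2$. Put $c_1=0$. For $x>0$ with $bx\le\frac12$, the exponential formula for set partitions gives
$$\sum_\pi\prod_{B\in\pi}c_{|B|}\le\frac{(2\ell)!}{x^{2\ell}}\exp\Big(\sum_{q\ge2}\frac{c_qx^q}{q!}\Big)\le\Big(\frac{2\ell}{x}\Big)^{2\ell}e^{2\sigma^2x^2}.$$
Take $1/x=\sigma/\sqrt\ell+2b$. Then $\sigma^2x^2\le\ell$, and the right side is at most $K^{2\ell}$. □

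From now on, $\ell=\lceil\log_2(n/\delta)\rceil$.

**Lemma 3** *With probability at least $1-\delta$, for every complex $|t|\le2$, every eigenvalue $z$ of $A+tE$ satisfies $|\operatorname{Im}z|<8K$.*

PROOF: Put $y=4K$, $R(z)=(zI-A)^{-1}$ and $F(z)=(R(z)E)^\ell$. Since $A$ is symmetric, $\|R(x+iy)\|\le1/y$ for real $x$, and
$$\int\|R(x+iy)\|^2dx\le\sum_j\int\frac{dx}{(x-\lambda_j)^2+y^2}=\frac{\pi n}{y}.$$
Let $\mathcal I=\int\|F(x+iy)\|_F^2\,dx$. By Lemma 2,
$$\mathbb E\,\mathcal I\le nK^{2\ell}\,y^{2-2\ell}\cdot\frac{\pi n}{y}=\pi y\,n^2\,16^{-\ell}.$$
Since $4^\ell\ge n^2/\delta$, Markov's inequality gives $\mathcal I\le\pi y\,4^{-\ell}$ with probability at least $1-\delta$. Assume that this holds.

The entries of $F$ are rational functions that have only real poles and vanish at infinity. For $\operatorname{Im}z\ge2y$, Cauchy's formula and the Cauchy-Schwarz inequality give
$$\|F(z)\|_F^2=\Big\|\frac1{2\pi i}\int\frac{F(x+iy)}{x+iy-z}\,dx\Big\|_F^2\le\frac{\mathcal I}{4\pi y}<4^{-\ell}.$$
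So $R(z)E$ has spectral radius less than $1/2$. It follows that
$$zI-A-tE=(zI-A)(I-tR(z)E)$$
is invertible for all $|t|\le2$. Complex conjugation handles $\operatorname{Im}z\le-2y$. □

The last step is deterministic. It extends Kahan's bound $\operatorname{dist}(A,A+E)=O(\|E\|\log 2n)$ [Kah75], because its hypothesis always holds with $w=2\|E\|$.

**Lemma 4** *Let $A$ be symmetric, let $E$ be any matrix, and let $w>0$. Suppose that for every complex $|t|<2$, all eigenvalues of $A+tE$ lie in the strip $|\operatorname{Im}z|\le w$. Then $\operatorname{dist}(A,A+E)\le7w\ln4n$.*

PROOF: We count eigenvalues with the smooth step function $h(\zeta)=1/(1+e^{-\zeta})$. Let $g=h(1-h)$. For $\zeta=x+iy$ with $|y|\le\frac13$, direct calculation gives
$$\operatorname{Im}h=\frac{\sin y}{2(\cosh x+\cos y)},\qquad\operatorname{Re}g=\frac{1+\cosh x\cos y}{2(\cosh x+\cos y)^2}\ge\frac{\cos y}{2(\cosh x+\cos y)}.$$
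Also $\operatorname{Re}e^{\pm\zeta}>0$ and $\tan\frac13<\frac12$. Hence, in this strip,
$$|\operatorname{Im}h|\le\tfrac12\operatorname{Re}g,\qquad\operatorname{Re}h\ge0,\qquad|1-h|\le e^{-x}.\tag{1}$$

Fix $k$, and put $D=\ln4n$ and $c=\lambda_k+3wD$. Define
$$B(t)=\frac{A+tE-cI}{3w},\qquad\phi(t)=\operatorname{tr}h(B(t)),\qquad\psi(t)=\operatorname{tr}g(B(t)).$$
The eigenvalues of $B(t)$ lie in the strip where (1) holds. So $I+e^{-B(t)}$ is invertible, and $\phi$ and $\psi$ are holomorphic for $|t|<2$. Both are real at $t=0$.

By (1), the two functions $f_\pm=\frac12\psi\pm i\phi$ have non-negative real part. By Carathéodory's inequality, for $j\ge1$ the $j$-th Taylor coefficient of such a function $f$ has modulus at most $2^{1-j}\operatorname{Re}f(0)$. Summing over $j$ gives $|f_\pm(1)-f_\pm(0)|\le\psi(0)$. Since $\phi=(f_+-f_-)/2i$, we obtain
$$|\phi(1)-\phi(0)|\le\psi(0).$$
On the real line, $h+g=1-(1-h)^2\le\min\{1,2e^x\}$. The last $n-k+1$ eigenvalues of $B(0)$ are at most $-D$. Therefore
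$$\operatorname{Re}\phi(1)\le\phi(0)+\psi(0)\le k-1+2ne^{-D}=k-\tfrac12.$$

Order the eigenvalues $\mu_j$ of $A+E$ by decreasing real part. If $\operatorname{Re}\mu_k\ge c+3wD$, then (1) gives $\operatorname{Re}\phi(1)\ge k(1-e^{-D})\ge k-\frac14$, a contradiction. So $\operatorname{Re}\mu_k\le\lambda_k+6wD$ for every $k$. Applying this to $-A$ and $-E$ gives $\operatorname{Re}\mu_k\ge\lambda_k-6wD$. Finally, $|\operatorname{Im}\mu_k|\le w\le wD$. □

PROOF OF THEOREM 2: Lemmas 3 and 4 give $\operatorname{dist}(A,A+E)\le56K\ln4n$ with probability at least $1-\delta$, and $\ell=O(L)$. □

PROOF OF THEOREM 1: The number of non-zero entries is a sum of independent indicators with mean at most $S/\tau=m$. The Chernoff bound gives part 1.

Let $A'$ be $A$ with the discarded entries set to zero. Then $\|A-A'\|_F^2\le(\tau/m)S=\tau^2$, so $\operatorname{dist}(A,A')\le\tau$. The matrix $A'$ has at most $m^2$ non-zero entries. Hence $A'$ and $\tilde A$ vanish outside a fixed principal submatrix of order at most $m^2$. We apply Theorem 2 to this submatrix, with $E=\tilde A-A'$.

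The entries of $E$ are independent, centered and bounded by $\tau$. Only entries with $|A_{ij}|<\tau$ are random, and these have $V_{ij}\le\tau|A_{ij}|$. Therefore
$$\|V\|^2\le\|V\|_F^2\le\tau^2\sum_{|A_{ij}|<\tau}A_{ij}^2\le\tau^3S=\frac{S^4}{m^3}.$$
With $L=\ln(4m^2/\delta)$, we get $\operatorname{dist}(A,\tilde A)=O(SL^{3/2}m^{-3/4}+SL^2/m)$. This is at most $\epsilon$ when $C$ is large enough. □

PROOF OF COROLLARY 1: Ignore zero rows, and let $L=\ln 40n$. Round entry $(i,j)$ as in Figure 1, without discarding, using the threshold
$$\tau_{ij}=c\min\Big\{\frac{\epsilon}{L^2},\ \frac{\epsilon^2}{L^3\sqrt{r_ir_j}}\Big\}$$
for a small constant $c$. The non-negative symmetric matrix with entries $|A_{ij}|/\sqrt{r_ir_j}$ fixes the positive vector $(\sqrt{r_i})_i$, so its norm is $1$. Thus $\|V\|\le c\epsilon^2/L^3$, and the noise has scale $2c\epsilon/L^2$. Theorem 2 bounds the error. The expected number of entries kept is at most $\sum_{ij}|A_{ij}|/\tau_{ij}$. □

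## 5 Lower Bounds

We now prove Theorem 3. Only the ratio $s$ matters, so we may choose the value of $\epsilon$. Smaller instances are padded with zeros. Information is measured in nats.

Lower bounds for linear sketches were proved with planted Gaussian matrices in [LW16, SW23]. To handle arbitrary memory states, we plant a correlation between the two halves of the stream. We then use the truncated second moment method, as in [PWBM18].

PROOF OF PART 1: Let $d$ be large, $k=2^{33}d$ and $\theta=8\sqrt{d/k}$. Let $X$ and $G$ be $k\times d$ standard Gaussian matrices, and let $a$ and $u$ be uniform unit vectors in $\mathbb R^d$, all independent. Put $v=Xa$, which is a standard Gaussian vector. Consider the two distributions
$$P_0:\ Y=G,\qquad\qquad P_1:\ Y=G+\theta vu^\top.$$
Let $Z=[X\ \ Y]$. The input $A$ is the dilation of $Z$, with entries rounded to multiples of $1/k$, so that $|\lambda_1-\|Z\||\le1$. The entries coming from $X$ arrive first.

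*The algorithm distinguishes $P_0$ from $P_1$.* By standard Gaussian estimates, each bound in this paragraph holds with probability $1-o(1)$. Under $P_0$ we have $\|Z\|\le\sqrt k+2\sqrt d$. Under $P_1$, the vector
$$(Xa+Yu)/\sqrt2=((1+\theta)v+Gu)/\sqrt2$$
has independent Gaussian coordinates with standard deviation at least $1+\theta/2$. Hence $\|Z\|\ge\sqrt k+3.5\sqrt d$. In both cases $\|Z\|\le2\sqrt k$, which gives $\|A\|_1\le4d\sqrt k\,(\|Z\|+1)\le12kd$.

Take $\epsilon=\sqrt d/2$. The instance then fits the parameters $n$ and $s$ for some $d=\Theta(\min\{s^{2/3},n\})$. After fixing the algorithm's coins, we obtain a test whose error probabilities $e_0,e_1$ under $P_0,P_1$ satisfy $e_0+e_1\le0.21$. The test depends only on $Y$ and on the memory state $M=M(X)$ after the first half. Suppose, for a contradiction, that $M$ has at most $d^2/20$ bits.

*The state says little about $v$.* Complete $a$ to a uniformly random orthonormal basis $a_1,\dots,a_d$. The vectors $Xa_j$ are independent of each other and of the basis. So
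$$d\cdot I(v;M)\le\sum_jI(Xa_j;M\mid a_1,\dots,a_d)\le H(M)\le d^2/20.$$
Let $f_M$ be the density of $v$ given $M$, relative to the standard Gaussian measure. Then $\mathbb E\ln f_M(v)\le d/20$. Since $-x\ln x\le1$, the negative part of $\ln f_M(v)$ has expectation at most $1$. By Markov's inequality, for large $d$ the event
$$\mathcal G=\{\|X\|\le2\sqrt k,\ \ f_M(v)\le e^d\}$$
has probability at least $0.9$.

*The second moment.* Restrict $P_1$ to $\mathcal G$. The resulting measure on $(M,Y)$ has density
$$\Lambda(M,Y)=\mathbb E_{X,a,u}\big[\mathbf 1_{\mathcal G}\exp(\theta v^\top Yu-\theta^2\|v\|^2/2)\ \big|\ M\big]$$
relative to $P_0$. Let primes denote a second copy of $(X,a,u)$, conditionally independent of the first given $M$. A uniform unit vector satisfies $\mathbb Ee^{\langle u,w\rangle}\le e^{\|w\|^2/2d}$ for every fixed $w$. Integrating over $Y$ and then over $u$, we get
$$\mathbb E_0\Lambda^2=\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}e^{\theta^2\langle v,v'\rangle\langle u,u'\rangle}\big]\le\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}e^{\beta\langle a,w\rangle^2}\big],$$
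where $w=X^\top v'$ and $\beta=\theta^4/2d=2^{11}d/k^2$. Note that $a$ is independent of $w$. We split according to the size of $w$.

If $\|w\|^2\le2^{-13}k^2$, the same subgaussian bound gives
$$\mathbb E_a\,e^{\beta\langle a,w\rangle^2}\le(1-2\beta\|w\|^2/d)^{-1/2}\le\sqrt2.$$

Otherwise we use that $\|w\|\le4k$ on $\mathcal G\cap\mathcal G'$, so the integrand is at most $\exp(2^{15}d)$. Given $X$, the vector $v'$ has density $f_M$, which is at most $e^d$ on $\mathcal G'$. On $\mathcal G$ we also have $\|w\|^2\le4k\|\Pi v'\|^2$, where $\Pi$ projects onto the column space of $X$. The probability that this case occurs together with $\mathcal G\cap\mathcal G'$ is therefore at most
$$e^d\,\mathbf{Pr}[\chi^2_d>2^{-15}k]\le e^d\,2^{d/2}\exp(-2^{-17}k)\le\exp(2d-2^{16}d).$$

Together the two cases give $\mathbb E_0\Lambda^2\le2$. Now apply Cauchy-Schwarz to the event that the test answers $P_1$. We obtain $0.9-e_1\le\sqrt{2e_0}$. The left side is at least $0.69$ and the right side is at most $0.65$, a contradiction. □

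PROOF OF PART 2: Let $1\le k\le r$ with $r$ large, and let $X$ be a uniformly random $k\times r$ sign matrix with rows $X_i$. For an absolute constant $C_0$, we have $\|X\|\le C_0\sqrt r$ with probability at least $0.99$. The stream presents the dilation of $X$, followed by the single diagonal entry $A_{ii}=C_0\sqrt r$ for some $i\le k$.

On the span of $(e_i,0)$ and $(0,X_i/\sqrt r)$, the quadratic form of $A$ has matrix $\sqrt r\left(\begin{smallmatrix}C_0&1\\1&0\end{smallmatrix}\right)$. So $\lambda_1\ge(C_0+3\gamma)\sqrt r$ for a constant $\gamma>0$. Put $\epsilon=\gamma\sqrt r$.

Let $u=(x,y)$ be a unit vector, and let $x'$ be $x$ with coordinate $i$ set to zero. If $\|X\|\le C_0\sqrt r$, then
$$u^\top Au=C_0\sqrt r\,x_i^2+2x'^\top Xy+2x_i\langle X_i,y\rangle\le C_0\sqrt r+2|\langle X_i,y\rangle|.$$
Thus, with probability at least $0.89$, the output satisfies $|\langle X_i,y\rangle|\ge\gamma\sqrt r$. For a vector $y$ independent of $X_i$, Hoeffding's inequality bounds this probability by $2e^{-\gamma^2r/2}$.

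Let $M$ be the memory state after $X$ is read. By the data processing inequality, $I(X_i;M\mid\text{coins})=\Omega(r)$ for every $i$. The rows are independent, so $M$ has $\Omega(kr)$ bits.

Finally, $\|A\|_1/\epsilon\le C_1k\sqrt r$ for a constant $C_1$. Choose $r=\lfloor\min\{n/2,(s/C_1)^2\}\rfloor$ and $k=\lfloor\min\{r,s/(C_1\sqrt r)\}\rfloor$. Then $kr=\Omega(\min\{s^2,\sqrt n\,s,n^2\})$. □

## 6 Conclusions

We proved that independent noise can move the eigenvalues of a symmetric matrix much less than its norm suggests. With the lower bounds, this determines up to logarithms the space needed for eigenvalues and for a largest eigenvector in one pass, in terms of $n$ and $S/\epsilon$. The rounding rule of Arora, Hazan and Kale serves both tasks, with two different thresholds.

We have not optimized the logarithms, and we do not know whether the factor $\ln4n$ in Theorem 2 is needed. We also have no lower bound matching the two-pass algorithm.

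## A The Eigenvector from a Second Pass

Here we prove part 1 of Theorem 4. We use the matrix Bernstein inequality [Tro12] in the following form. Let $Z_j$ be independent centered matrices with at most $n$ rows and columns. Suppose that $\|Z_j\|\le\nu$, and that $\sum_j\mathbb EZ_jZ_j^\top$ and $\sum_j\mathbb EZ_j^\top Z_j$ have norm at most $\nu^2$. Then $\|\sum_jZ_j\|=O(\nu\log(2n/\delta))$ with probability at least $1-\delta$.

Put $\eta=Sm^{-3/4}\ge\tau$, $L=\ln(4mn)$ and $\Delta=CL\eta$ for a large constant $C$. We find an $O(\Delta)$-approximate largest eigenvector, so $m=\tilde O(s^{4/3})$ suffices. We may assume that the tiny entries have already been discarded, since this changes $A$ by at most $\tau$ in norm.

The first pass runs SAMPLE and computes the row sums $r_i$. Call $i$ *heavy* if $r_i>S/\sqrt m$, and *light* otherwise. There are at most $\sqrt m$ heavy indices. Listing them first, write
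$$A=\begin{pmatrix}*&B\\B^\top&*\end{pmatrix},\qquad\tilde A=\begin{pmatrix}*&B+E\\(B+E')^\top&*\end{pmatrix},\qquad A'=\begin{pmatrix}P&B\\B^\top&Q\end{pmatrix},$$
where $P$ and $Q$ are the symmetric parts of the diagonal blocks of $\tilde A$. The matrices $E$ and $E'$ have the same law, and are independent of each other and of $(P,Q)$.

Within the heavy block, the variances in a row or column sum to at most $\sqrt m\,\tau^2=\eta^2$. Within the light block they sum to at most $\tau S/\sqrt m=\eta^2$. So $\|A-A'\|\le\Delta$ with probability $0.99$. Fix such $P$ and $Q$. If either class of indices is empty, then $A'$ is known and we are done.

Consider the grid $z=\lambda_1(Q)+j\Delta$ for $1\le j\le2m+2$, which reaches $\lambda_1(A')$. For each such $z$, put $G=(zI-Q)^{-1}$, so that $\|G\|\le1/\Delta$. For a vector $x$ on the heavy indices, put $y=GB^\top x$ and
$$F_z(x)=x^\top(P-zI+BGB^\top)x,$$
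$$\tilde F_z(x)=x^\top\big(P-zI+(B+E)G(B+E')^\top\big)x.$$
The form $\tilde F_z$ is known after the first pass.

**Lemma 5** *With probability at least $0.98$, for all grid points $z$ and all $x$,*
$$|\tilde F_z(x)-F_z(x)|\le\tfrac{\Delta}{4}\big(\|x\|^2+\|y\|^2\big).$$

PROOF: Let $D$ be diagonal with $D_{jj}=\sum_i\operatorname{Var}(E_{ij})$. Then $\|D\|\le\eta^2$ and $\operatorname{tr}D\le\tau S=\eta^4/\tau^2$. By Markov's inequality, $\|E'\|_F\le10\eta^2/\tau$ with probability $0.99$.

For a fixed matrix $W$, matrix Bernstein applied to the terms $E_{ij}e_ie_j^\top W$ gives
$$\|EW\|=O(L)\big(\tau\|W\|_F+\|D^{1/2}W\|\big),\tag{2}$$
and likewise for $E'$. We use (2) only $O(m)$ times, so the total failure probability can be made at most $0.01$.

The difference to be bounded is $x^\top Ey+x^\top E'y+x^\top EGE'^\top x$. The vector $y$ lies in the range of $GB^\top$, which has dimension at most $\sqrt m$. Let $W$ be the projection onto this range. Then (2) bounds the first two terms by $O(L\eta)\|x\|\|y\|$.

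For the third term, first apply (2) to $E'$ with $W=GD^{1/2}$. This gives $\|E'GD^{1/2}\|=O(L\eta^2/\Delta)$. Then condition on $E'$ and apply (2) to $E$ with $W=GE'^\top$. This gives $\|EGE'^\top\|=O(L^2\eta^2/\Delta)$. The lemma follows for large $C$. □

The algorithm picks the largest grid point $z$ at which some $x\ne0$ has $\tilde F_z(x)\ge0$. It computes $B^\top x$ in the second pass and outputs $(x,y)$, normalized. If there is no such $z$, it outputs a largest eigenvector of $Q$, padded with zeros.

For every vector $y'$, completing the square gives
$$(x,y')^\top(A'-zI)(x,y')=F_z(x)-(y'-y)^\top(zI-Q)(y'-y).\tag{3}$$
By (3) and Lemma 5, if a point $z$ is picked, the output has Rayleigh quotient at least $z-\Delta/4$ for $A'$. So in all cases the quotient is at least $\lambda_1(Q)$. This suffices when $\lambda_1(A')<\lambda_1(Q)+2\Delta$.

Otherwise, some grid point $z$ satisfies $\Delta\le\lambda_1(A')-z\le2\Delta$. Let $(x,y')$ be a unit largest eigenvector of $A'$. Then $x\neq0$, and (3) gives
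$$F_z(x)\ge\Delta\big(1+\|y'-y\|^2\big)\ge\tfrac\Delta2\big(\|x\|^2+\|y\|^2\big).$$
By Lemma 5, $\tilde F_z(x)\ge0$. So the point picked is at least $\lambda_1(A')-2\Delta$. Since $\|A-A'\|\le\Delta$, the output is an $O(\Delta)$-approximate largest eigenvector of $A$. □

## B Streams with Deletions

Here we prove part 2 of Theorem 4. We use three known one-pass algorithms. Each applies to an integer vector $x$ with $n^2$ coordinates, given by polynomially many, polynomially bounded signed updates.

1. With $m\cdot\operatorname{polylog}(n)$ bits and probability $0.99$, one obtains integer estimates of all coordinates with error at most $1/m$ times the $\ell_1$ norm of $x$ without its $m$ largest coordinates (see [GI10]).
2. With $\alpha^{-2}\operatorname{polylog}(n/\alpha)$ bits and probability $0.99$, one estimates $\|x\|_1$ within a factor $1\pm\alpha$ [Ind06].
3. With $\operatorname{polylog}(n)$ bits, one draws an index $i$ with probability $|x_i|/\|x\|_1$, together with the sign of $x_i$. The total variation error is $n^{-c}$, for any desired constant $c$ [JW18].

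Run the first algorithm, the second with $\alpha=\frac12m^{-1/4}$, and $100m$ copies of the third, all independently.

After the pass, keep the $2m$ estimates of largest magnitude from the first algorithm. Let $H$ be the symmetric part of the resulting matrix, and put $T=A-H$ and $\gamma=S_m/m$. At most $2m$ entries of $A$ exceed $\gamma$ in magnitude. So an entry that is not kept has an estimate of magnitude at most $2\gamma$, and true magnitude at most $3\gamma$. Symmetrizing increases neither the largest error nor the $\ell_1$ error. Therefore
$$\max_{ij}|T_{ij}|\le3\gamma,\qquad\|T\|_1\le2m\gamma+3m\gamma+S_m=6S_m,\qquad\|T\|_F=O(S_m/\sqrt m).$$

Feed $-H$ to the other algorithms as further updates, so that they now act on $T$. (Doubling all updates keeps them integral.) Let $\hat S$ be the estimate of $\|T\|_1$. If $\hat S=0$, output the eigenvalues of $H$.

Otherwise put $\tau=\hat S/m$ and $\rho=\hat S/\|T\|_1$. Draw a Poisson number of samples with mean $m$. With probability $0.99$, this number is at most $100m$. Let $N_{ij}$ count the samples equal to $(i,j)$, and set
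$$\tilde A_{ij}=H_{ij}+\tau\operatorname{sgn}(T_{ij})N_{ij}.$$

Up to total variation error $0.02$, the $N_{ij}$ are independent Poisson variables with means $m|T_{ij}|/\|T\|_1$. In that case $\mathbb E\tilde A=H+\rho T$ is symmetric. It differs from $A$ by at most $\alpha\|T\|_F=O(S_mm^{-3/4})$ in norm.

The noise $\tilde A-\mathbb E\tilde A$ has scale $\tau=O(S_m/m)$ and variances $V_{ij}=\rho\tau|T_{ij}|$. Hence $\|V\|\le\rho\tau\|T\|_F=O(S_m^2m^{-3/2})$. Theorem 2 with $\delta=0.01$, followed by Weyl's inequality, gives
$$\operatorname{dist}(A,\tilde A)=O(S_m\,m^{-3/4}\log^2n).$$
The algorithm outputs the sorted real parts of the eigenvalues of $\tilde A$. □
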